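# A sharp threshold for hybrid ℓ₁ imaging of real reflectivities with random beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid $\ell_1$ method of Chai, Moscoso and Papanicolaou images point scatterers from one scalar equation per singular vector of the response matrix. Its recovery theorem requires each singular vector to focus on one scatterer, so it uses as many singular vectors as there are scatterers. We show that about half as many suffice when the reflectivities are real and the array transmits and receives through $N$ Gaussian random beams. We assume noiseless Born data, a well separated grid, bounded dynamic range, and a number $M$ of scatterers comparable to $N$, with $N$ large. If $M\le(2-\delta)r$, then $r$ singular vectors give exact recovery with high probability on grids of up to $\exp(N^\gamma)$ points, for some $\gamma>0$. They are chosen at random in general, and may be the top $r$ when the scatterers have equal strength. The method always fails if $M>2r$. With all singular vectors in use, its threshold is therefore $2N$ scatterers, twice the limit of MUSIC.

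## 1. Introduction

In narrow band active array imaging, the data form a complex symmetric response matrix. When multiple scattering is negligible, each of $M$ small scatterers contributes a rank one term to it. The task is to find the scatterers among $K$ grid points and to determine their reflectivities.

The hybrid $\ell_1$ method of Chai, Moscoso and Papanicolaou [4] reduces these data drastically. It illuminates the medium with a right singular vector, projects the echo onto the matching left singular vector, and keeps only the resulting number. It then minimizes the $\ell_1$ norm of the reflectivity subject to these few equations. Exact recovery is proved in [4, Theorem 4.1] under *selective focusing*, which means that each singular vector is close to the Green's function vector of one scatterer [16]. The simulations in [4, section 7.2] show that omitting a singular vector then removes a scatterer from the image. Statistical stability of the method in weakly random media is studied in [6].

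Fewer singular vectors can suffice for methods that keep the whole echo of each illumination. This is observed numerically for joint sparse recovery in [5, 6], and incomplete signal subspaces are analysed in [11, 12]. We know of no recovery theorem for the hybrid method with fewer singular vectors than scatterers.

In this paper we ask how many singular vectors the hybrid method needs. The reflectivities in [4] are real and the equations are complex, so $r$ singular vectors supply $2r$ real equations. Exact selective focusing wastes half of them, because their imaginary parts vanish on the scatterers. We show that random beams, which destroy selective focusing, make almost all of them useful. Theorem 3.3 gives exact recovery for $M\le(2-\delta)r$ and failure for $M>2r$. It assumes noiseless data, the resolution condition of [4, Theorem 3.1], bounded dynamic range, $M$ comparable to the number $N$ of beams, and $K\le\exp(N^\gamma)$. The singular vectors are either a random selection, possibly all of them, or the top $r$ for scatterers of equal strength.

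The main difficulty is that the matrix of the reduced system is built from the singular vectors of the data, so it has neither independent rows nor independent columns. We obtain randomness from complex orthogonal transformations that move the Green's function vectors and leave the response matrix unchanged. Small antisymmetric perturbations were used for invertibility problems on compact groups by Rudelson and Vershynin [18]. Our group is not compact and does not preserve the probability law. We handle this by conditioning on a randomly perturbed copy, an idea familiar from proximal sampling [13]. The net argument follows the pattern of [14], and approximate Lagrange multipliers are used in [8].

Section 2 describes the model. Section 3 contains the recovery theorem, section 4 compares it with results for other methods, and section 5 concludes. The two estimates behind the theorem are proved in the appendices.

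## 2. Active array imaging with random beams

An array of $N_0$ transducers probes the medium at one frequency. The image window carries $K$ grid points $y_k$, and $h_k\in\mathbb C^{N_0}$ is the Green's function vector of $y_k$ divided by its norm. We label the grid so that the scatterers occupy its first $M$ points. In the Born approximation the array response matrix is
$$\Pi=\sum_{k=1}^M\alpha_kh_kh_k^T .$$
As in [4, section 4.1], the normalization factors are absorbed into the real reflectivities $\alpha_k$. The unknown is $\rho_0=(\alpha_1,\dots,\alpha_M,0,\dots,0)\in\mathbb R^K$. We assume throughout that
$$1\le|\alpha_k|\le R,\qquad |h_k^*h_l|\le\epsilon\quad(k\le M,\ l\le K,\ l\ne k),\qquad \epsilon M\le\tfrac12 . \tag{1}$$

Let $\Phi$ be a known $N\times N_0$ matrix with independent circular complex Gaussian entries of variance $1/N$. Its rows are the *beams*, used both to transmit and to receive. The recorded $N\times N$ response matrix is
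$$P=\Phi\Pi\Phi^T=\sum_{k=1}^M\alpha_kg_kg_k^T,\qquad g_k=\Phi h_k .$$
If the $h_k$ are orthonormal, the $g_k$ are independent Gaussian vectors. The model therefore also covers $N$ transducers whose Green's function vectors are known, independent speckle patterns.

Put $H=[h_1\cdots h_M]$, $\Gamma=H^*H$, $G=\Phi H$ and $D=\operatorname{diag}(\alpha)$. By (1), $\|\Gamma-I\|_F\le1/2$. We have $G=\tilde G\Gamma^{1/2}$, where $\tilde G$ has independent entries of variance $1/N$. Taking imaginary square roots of the negative reflectivities, we write
$$P=ZZ^T,\qquad Z=GD^{1/2}.$$

Let $n=\min(M,N)$. Almost surely $P$ has $n$ distinct nonzero singular values, since the exceptions lie in a proper real algebraic set of matrices $G$. Because $P$ is symmetric, its singular value decomposition can be put in the Takagi form
$$P=\sum_{j=1}^n\sigma_jU_jU_j^T,\qquad\sigma_1>\dots>\sigma_n>0 .$$
The orthonormal vectors $U_j$ are determined by $P$ up to signs, which we fix by any measurable rule.

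We write $\|\cdot\|$ for the Euclidean and operator norms. The constants $C,c>0$ may change from line to line and depend only on $R$ and on the parameter $\delta$ below. We always take $N$ large in terms of these two numbers.

We use the following standard fact [9]. For fixed $t>0$ and $q\le p\le2N$, the singular values of a $p\times q$ complex Gaussian matrix with entries of variance $1/N$ lie within $t$ of the interval with endpoints $(\sqrt p\pm\sqrt q)/\sqrt N$, except with probability exponentially small in $N$. In particular, for $M\le2N$, both $\|\tilde G\|\le3$ and the event
$$\mathcal G=\{\|Z\|\le4\sqrt R\}$$
hold with probability at least $1-e^{-cN}$.

## 3. The hybrid ℓ₁ method with a subset of the singular vectors

Choose $J\subset\{1,\dots,n\}$ with $|J|=r$. Illuminating with $\overline{U_j}$ and projecting onto $U_j$, for $j\in J$, gives the $r\times K$ matrix
$$\mathcal B_{jk}=(U_j^*g_k)^2 .$$
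It satisfies $\mathcal B\rho_0=\sigma_J:=(\sigma_j)_{j\in J}$. The hybrid method solves
$$\min_{\rho\in\mathbb R^K}\|\rho\|_{\ell_1}\quad\text{subject to}\quad\mathcal B\rho=\sigma_J . \tag{2}$$

We fix $0<\delta<1$ and study the regime
$$\delta N\le M\le(2-\delta)r,\qquad r\le n, \tag{3}$$
in which $M$, $N$ and $r$ are comparable. We consider two cases.

- **Case I.** The reflectivities are arbitrary subject to (1), and $J$ is a uniformly random set of size $r$, independent of $\Phi$. For $r=n$, all essential singular vectors are used.
- **Case II.** The scatterers have equal strength, $\alpha_k=\pm1$, and $J=\{1,\dots,r\}$.

Let $\mathcal B_S$ consist of the first $M$ columns of $\mathcal B$, and let $s=(\operatorname{sign}\alpha_k)_{k\le M}$. Our main estimate, proved in Appendix A, is a lower bound for $\mathcal B_S$ on real vectors. It applies even when $\mathcal B_S$ has almost twice as many columns as rows.

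**Proposition 3.1.** *Assume (1) and (3), and fix any $J$ of size $r$. With probability at least $1-N^{-1}$,*
$$\|\mathcal B_Sx\|\ge\frac{\operatorname{dist}(x,\mathbb R\alpha)}{\sqrt N\,(\log N)^{C}}\qquad\text{for all }x\in\mathbb R^M .$$

The second estimate, proved in Appendix B, supplies an approximate Lagrange multiplier.

**Proposition 3.2.** *Assume (1) and (3). There is $\beta=\beta(\delta,R)\in(0,1/20)$ such that, in Case I and in Case II, with probability at least $1-N^{-\beta}$ some $\mu^0\in\mathbb R^J$ satisfies*
$$\|\mu^0\|\le N^{3/5},\qquad\|s-\operatorname{Re}\mathcal B_S^T\mu^0\|\le N^{1/2-\beta}.$$

### 3.1. Exact recovery

**Theorem 3.3.** *For $0<\delta<1$ and $R\ge1$ there are $\gamma>0$ and $N_1$ with the following property. Assume (1) and (3), with $N\ge N_1$ and $K\le\exp(N^\gamma)$. Then, in Case I and in Case II, $\rho_0$ is the unique solution of (2) with probability at least $1-N^{-\gamma}$.*

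*Conversely, if $M>2r$, then $\rho_0$ is never the unique solution of (2), whatever the choice of $J$.*

*Proof.* We work on the event where $\mathcal G$ and the conclusions of both propositions hold. This event depends only on $G$ and $J$. Since $\mathcal B_S\alpha=\sigma_J\ne0$, Proposition 3.1 shows that $\mathcal B_S$ is injective on $\mathbb R^M$.

We first make the multiplier exact on the scatterers. Let $e=s-\operatorname{Re}\mathcal B_S^T\mu^0$. Then
$$\mu^0\cdot\sigma_J=\alpha\cdot(s-e)=\|\alpha\|_{\ell_1}\bigl(1+O(N^{-\beta})\bigr).$$
After multiplying $\mu^0$ by a factor $1+O(N^{-\beta})$, we may assume that $\alpha\cdot e=0$ and $\|e\|\le CN^{1/2-\beta}$. For real $x$,
$$|e\cdot x|\le\|e\|\operatorname{dist}(x,\mathbb R\alpha)\le CN^{1-\beta}(\log N)^C\|\mathcal B_Sx\| .$$
By duality, $e=\operatorname{Re}\mathcal B_S^T\mu^1$ for some $\mu^1\in\mathbb C^J$ of norm at most $CN^{1-\beta}(\log N)^C$. Hence there is $\mu\in\mathbb C^J$ with
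$$\operatorname{Re}\mathcal B_S^T\mu=s,\qquad\|\mu\|\le N^{1-\beta/2}. \tag{4}$$
We take the one of least norm, which is a function of $G$ and $J$.

Next consider $l>M$. Write $h_l=Hw+h^\perp$ with $H^*h^\perp=0$. By (1), $\|w\|\le2\epsilon\sqrt M\le M^{-1/2}$. The vector $\Phi h^\perp$ is independent of $G$. Given $G$ and $J$, we therefore have $U_j^*g_l=a_j+\zeta_j$, where $\|a\|\le CN^{-1/2}$ and the $\zeta_j$ are independent circular Gaussian variables of variance at most $1/N$. Thus
$$(\mathcal B^T\mu)_l=\sum_j\mu_ja_j^2+2\sum_j\mu_ja_j\zeta_j+\sum_j\mu_j\zeta_j^2 .$$
By (4), the first term is $O(N^{-\beta/2})$, and the second is a centred Gaussian with standard deviation $O(N^{-\beta/2})$. Since $\mathbb E\zeta_j^2=0$, Bernstein's inequality shows that the third exceeds $1/4$ in modulus with probability at most $4\exp(-cN^{\beta/2})$.

Take $\gamma=\beta/4$. A union bound shows that, with overall probability at least $1-N^{-\gamma}$, we also have $|(\mathcal B^T\mu)_l|<1$ for every $l>M$. Every feasible real $\rho$ then satisfies
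$$\|\rho_0\|_{\ell_1}=\operatorname{Re}\mu^T\sigma_J=\sum_{k=1}^K\rho_k\operatorname{Re}(\mathcal B^T\mu)_k\le\|\rho\|_{\ell_1}.$$
Equality forces $\rho_l=0$ for $l>M$, and injectivity gives $\rho=\rho_0$.

For the converse, if $M>2r$ there is a nonzero real $x$ with $\mathcal B_Sx=0$. Extend it by zero. For small $t$, the vectors $\rho_0\pm tx$ are feasible and their $\ell_1$ norms average to $\|\rho_0\|_{\ell_1}$. ∎

**Remark 3.4.** Take $r=n$, which is the method as defined in [4]. Under the other hypotheses of the theorem, it succeeds with high probability for $\delta N\le M\le(2-\delta)N$ and fails for $M>2N$.

**Remark 3.5.** The theorem does not conflict with [4, section 7.2]. Without beams, if the $h_k$ are orthonormal and the $|\alpha_k|$ are distinct, the rows of $\mathcal B_S$ are coordinate vectors up to sign, and all $M$ are needed. With beams, Lemma B.2(a) shows that most scatterers have vanishing overlap with every singular vector. The restriction to real unknowns is also essential, since over $\mathbb C^K$ the converse argument applies as soon as $M>r$.

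## 4. Comparison with other methods for array imaging

MUSIC [20] needs the whole signal subspace and a nonzero noise subspace, so it requires $r=M<N$. Theorem 3.3 allows $r$ close to $M/2$, and it covers $N\le M\le(2-\delta)N$, where $P$ has full rank.

For a Gaussian sensing matrix independent of the scene, $\ell_1$ minimization needs about $2M\log(K/M)$ real equations when $K/M$ is large [7]. Problem (2) succeeds with barely more than $M$. This is possible because $\mathcal B$ depends on the data, and so itself carries information about the positions.

Methods that keep more equations can image more scatterers. For example, the full response matrix of $N$ randomly placed antennas determines about $N^2$ scatterers, up to logarithmic factors, in the model of [10]. A higher dimensional subspace search also locates more targets than MUSIC [15]. Under (1), one illumination recorded on all $N_0$ transducers is enough as well [4]. Theorem 3.3 does not improve the resolution of these methods. It determines how small the reduced system (2) can be.

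## 5. Conclusion

For real reflectivities and Gaussian beams, under the hypotheses of Theorem 3.3, the hybrid $\ell_1$ method has a sharp threshold at two scatterers per singular vector, and it does not need selective focusing. We have not treated noise, structured beams, or $M\ll N$. We have also not determined when the *top* $r<n$ singular vectors suffice for scatterers of unequal strength.

## Appendix A. Proof of Proposition 3.1

Let $U_J$ have columns $U_j$, $j\in J$, and put $A=U_J^*Z$. With $\circ$ denoting the entrywise product,
$$AA^T=\operatorname{diag}(\sigma_J),\qquad\mathcal B_S=(A\circ A)D^{-1}.$$
Write $x^\circ$ for $x$ minus its mean. It suffices to prove that, with the stated probability,
$$\|(A\circ A)x\|\ge N^{-1/2}(\log N)^{-C}\|x^\circ\|\qquad\text{for all }x\in\mathbb R^M. \tag{A.1}$$

Set $\theta=\delta^2/64$. By (3), $2r-M\ge\delta r$ and $r\ge M/2\ge\delta N/2$, so
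$$2(r-8\theta N)\ge(1+\delta/4)M. \tag{A.2}$$

Apply the Gaussian estimate of section 2 to $\tilde G$ with its shorter side reduced by $\lfloor\theta N\rfloor$. With probability at least $1-e^{-cN}$, all but $\theta N$ of the $n$ singular values of $Z$ exceed $c$. Since $U_1,\dots,U_n$ span the range of $Z$, interlacing shows that $AA^*$ then has at most $\theta N$ eigenvalues below $c$.

### A.1. Perturbations that preserve the response matrix

Let $\mathfrak g$ be the space of complex antisymmetric $M\times M$ matrices, with the Frobenius norm. For small $\eta>0$, let $Y\in\mathfrak g$ be independent of $Z$, with density proportional to $\exp(-N\|Y\|_F^2/\eta^2)$. It is the antisymmetric part of a Gaussian matrix, so it lies in
$$\Omega=\{Y\in\mathfrak g:\|Y\|\le3\eta\}$$
with probability at least $1-e^{-cN}$.

Put $Z'=Ze^{-Y}$. Then $Z'Z'^T=P$, so $A'=U_J^*Z'$ is a function of $Z'$ alone, and
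$$A=A'e^Y .$$

Call $Z'$ *admissible* if $\|Z'\|\le C$, if $A'A'^*$ has at most $\theta N$ eigenvalues below $c$, and if $\mathbb P(Y\in\Omega\mid Z')\ge1/2$. With constants independent of $\eta$, this has probability at least $1-e^{-cN}$. For admissible $Z'$, let $\nu$ be the law of $Y$ given $Z'$ and $Y\in\Omega$. A bound on $\nu$-probabilities that is uniform in $Z'$ gives the same unconditional bound, up to $e^{-cN}$.

**Lemma A.1.** *Let $Z'$ be admissible and let $\eta$ be at most a small constant.*

*(a) If $f:\Omega\to\mathbb C$ has Lipschitz constant $L$, then for $u>0$*
$$\nu\bigl(|f-\mathbb E_\nu f|>CL\eta\sqrt{u/N}\bigr)\le4e^{-u}.$$

*(b) If a complex linear map $\mathcal T$ on $\mathfrak g$ has at least $d\ge1$ singular values not less than $\tau>0$, then for every vector $b$ and every $t>0$*
$$\nu\bigl(\|\mathcal TY-b\|\le t\tau\eta\sqrt{d/N}\bigr)\le(6t)^{2d}.$$

*Proof.* The density of $Z$ is proportional to $\exp(-N\|ZF\|_F^2)$, where $F=D^{-1/2}\Gamma^{-1/2}$ has bounded norm. Since $\det e^Y=1$, the density of $Y$ given $Z'$ is proportional to $e^{-V}$, with
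$$V(Y)=N\eta^{-2}\|Y\|_F^2+N\|Z'e^YF\|_F^2 .$$
For $\|Y\|\le1$, the first derivative of $e^Y$ in a direction $\Delta$ has Frobenius norm at most $e\|\Delta\|_F$. The second derivative has nuclear norm at most $e\|\Delta\|_F^2$. The second term of $V$ therefore has second derivative $O(N\|\Delta\|_F^2)$. For small $\eta$ we obtain
$$N\eta^{-2}\|\Delta\|_F^2\le\partial_\Delta^2V\le3N\eta^{-2}\|\Delta\|_F^2\qquad\text{on }\|Y\|\le1. \tag{A.3}$$

For a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\ge mI$, a real $L$-Lipschitz function deviates from its mean by more than $a$ with probability at most $2\exp(-ma^2/2L^2)$ [1]. This proves (a).

For (b), let $\mathcal E$ be spanned by the top $d$ right singular vectors of $\mathcal T$, and let $Y_0\in\Omega$. Pairing $\Delta$ with $-\Delta$ and using the upper bound in (A.3), we get
$$\int_{\mathcal E}e^{-V(Y_0+\Delta)}d\Delta\ \ge\ e^{-V(Y_0)}\int_{\Delta\in\mathcal E,\ \|\Delta\|\le1/2}e^{-2N\|\Delta\|_F^2/\eta^2}d\Delta\ \ge\ \tfrac12e^{-V(Y_0)}\Bigl(\frac{\eta^2}{N}\Bigr)^d .$$
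In the last step, the Gaussian on $\mathcal E$ is a conditional expectation of a Gaussian on $\mathfrak g$. Its mean operator norm is thus at most $C\eta\le1/4$, and Markov's inequality applies.

Consequently, given $Z'$ and the component of $Y$ orthogonal to $\mathcal E$, the component in $\mathcal E$ has density at most $2(N/\eta^2)^d$ on $\Omega$. The event in (b) confines this component to a ball of radius $t\eta\sqrt{d/N}$ in $\mathbb C^d$, whose volume is at most $(\pi et^2\eta^2/N)^d$. Conditioning on $\Omega$ costs at most a factor of 2, and $4\pi e<36$. ∎

### A.2. The derivative has almost full rank

For $x\in\mathbb R^M$ and $v\in\mathbb C^J$, put $X=\operatorname{diag}(x)$, $W_v=A^T\operatorname{diag}(v)A$, and
$$q_x(v)=\|[X,W_v]\|_F^2=\sum_{k,l}(x_k-x_l)^2|(W_v)_{kl}|^2 .$$
The derivative at zero of $Y\mapsto(Ae^Y\circ Ae^Y)x$ is $\mathcal L_xY=2(A\circ AY)x$. It satisfies
$$v^T\mathcal L_xY=\operatorname{tr}([X,W_v]Y).$$
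Since $[X,W_v]\in\mathfrak g$, the squared singular values of $\mathcal L_x$ are the eigenvalues of the Hermitian form $q_x$.

We control them through three properties of $A$. The second is a no-gaps property in the sense of [19].

- **(P1)** $\|A\|\le C$, and $AA^*$ has at most $\theta N$ eigenvalues below $\kappa$.
- **(P2)** $\sum_{j\in I}|A_{jk}|^2\ge\kappa$ for every $k$ and every $I\subset J$ with $|I|\ge2\theta N$.
- **(P3)** $q_x(v)\ge\kappa N$ whenever $\|x\|_\infty,\|v\|_\infty\le1$, $\|x^\circ\|^2\ge\theta N/16$, $\|v\|^2\ge3\theta N$, and $v$ has at least $\theta N$ zero entries.

**Lemma A.2.** *For some constant $\kappa\in(0,1)$, properties (P1)–(P3) hold with probability at least $1-e^{-cN}$.*

*Proof.* Property (P1) was shown above. We use Lemma A.1 with a small constant $\eta$, to be chosen last.

*Property (P2).* On $\Omega$ we have $Ae_k=A'e_k+A'Ye_k+O(\eta^2)$ in norm. The map $Y\mapsto Ye_k$ has $M-1$ singular values $1/\sqrt2$ and range $e_k^\perp$. By admissibility, $Y\mapsto(A'Ye_k)_I$ has at least $\theta N/2$ singular values above $c$. Lemma A.1(b) gives
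$$\nu\bigl(\|(A'e_k+A'Ye_k)_I\|\le ct\eta\bigr)\le(6t)^{\theta N}.$$
A small constant $t$, independent of $\eta$, allows a union bound over the at most $M2^N$ pairs $(k,I)$. Then $\|(Ae_k)_I\|\ge ct\eta-C\eta^2$, which is a positive constant for small $\eta$.

*Property (P3).* Fix $x$ and $v$ as in (P3), and put $W=A'^T\operatorname{diag}(v)A'$. Then $W_v=e^{-Y}We^Y$, so in Frobenius norm
$$[X,W_v]=[X,W]+\mathcal TY+O(\eta^2\sqrt N),\qquad\mathcal TY=[X,[W,Y]]. \tag{A.4}$$

We first show that $W$ is far from the scalar matrices. We have $A'A'^*\succeq cQ$ for an orthogonal projection $Q$ of corank at most $\theta N$. Hence
$$\|W\|_F^2\ge c^2\|\overline Q\operatorname{diag}(v)Q\|_F^2\ge c^2(\|v\|^2-2\theta N)\ge c^2\theta N .$$
Because $r\le M$, the kernel of $W$ has dimension at least $\theta N$. For every $z\in\mathbb C$ it follows that
$$\|W-zI\|_F\ge\max\bigl(|z|\sqrt{\theta N},\ \|W\|_F-|z|\sqrt M\bigr)\ge c\sqrt N .$$

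Let $w_k=W_{kk}$ and $o_k=\sum_{m\ne k}|W_{km}|^2$. Reading off the coefficients of the entries of $Y$ in $[W,Y]_{kl}$, we find the Hilbert–Schmidt norm
$$\|\mathcal T\|_{HS}^2=\tfrac12\sum_{k,l}(x_k-x_l)^2\bigl(o_k+o_l-2|W_{kl}|^2+|w_k-w_l|^2\bigr).$$
Now $\sum_k(x_k-x_l)^2\ge\|x^\circ\|^2$ for each $l$. Also, by expansion,
$$\sum_{k,l}(x_k-x_l)^2|w_k-w_l|^2=2\|x^\circ\|^2\|w^\circ\|^2+2M\sum_k|x_k^\circ w_k^\circ|^2+4\Bigl|\sum_kx_k^\circ w_k^\circ\Bigr|^2 .$$
Therefore
$$\|\mathcal T\|_{HS}^2\ge\|x^\circ\|^2\min_z\|W-zI\|_F^2-4\|W\|_F^2\ge cN^2 .$$

Since $\|\mathcal T\|\le C$ and $\dim\mathfrak g\le2N^2$, at least $cN^2$ singular values of $\mathcal T$ exceed $c$. Lemma A.1(b) with $t=1/12$ gives $\|[X,W]+\mathcal TY\|_F\ge c\eta\sqrt N$, except with probability $e^{-cN^2}$.

The set of pairs $(x,v)$ in (P3) has an $\eta^2$-net in the maximum norm with at most $(C/\eta^2)^{4N}$ points. Passing to a net point changes $[X,W_v]$ by $O(\eta^2\sqrt N)$. A union bound and (A.4) give $q_x(v)^{1/2}\ge(c\eta-C\eta^2)\sqrt N$ for all pairs, which proves (P3) for small $\eta$. ∎

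**Lemma A.3.** *If an $r\times M$ matrix satisfies (P1)–(P3), then for every real $x$ its form $q_x$ has at most $8\theta N$ eigenvalues below $\kappa^2\|x^\circ\|^2/(32N)$.*

*Proof.* We may assume that $x=x^\circ$ is a unit vector. Let $b=(\theta N)^{-1/2}$ and $T=\{k:|x_k|>2b\}$.

Suppose first that $\sum_{k\in T}x_k^2\ge1/4$. Let $A_0$ consist of the columns $l$ with $|x_l|\le b$. It omits at most $\theta N$ columns. With $D_k=\operatorname{diag}(A_{jk})_{j\in J}$, we have
$$q_x(v)\ge\tfrac14\sum_{k\in T}x_k^2\|A_0^TD_kv\|^2 .$$
By (P1), $A_0A_0^*$ has at most $2\theta N$ eigenvalues below $\kappa$. By (P2), fewer than $2\theta N$ indices $j$ have $|A_{jk}|^2<\kappa/N$. The form $\|A_0^TD_kv\|^2$ thus has at most $4\theta N$ eigenvalues below $\kappa^2/N$. It dominates $(\kappa^2/N)Q_k$ for a projection $Q_k$ of corank at most $4\theta N$. By taking traces, any convex combination of the $Q_k$ has at most $8\theta N$ eigenvalues below $1/2$. This proves the claim in the first case.

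Otherwise, clip the entries of $x$ to $[-2b,2b]$ and divide by $2b$. The resulting vector $\tilde x$ satisfies
$$\|\tilde x\|_\infty\le1,\qquad\|\tilde x^\circ\|^2\ge\theta N/16,\qquad q_x\ge4b^2q_{\tilde x}.$$
Consider any subspace of $\mathbb C^J$ of dimension at least $5\theta N$, and require $\lceil\theta N\rceil$ fixed coordinates to vanish. This leaves dimension at least $3\theta N$. An extreme point $v$ of the $\ell_\infty$ unit ball of the smaller subspace has at least $3\theta N$ entries of modulus one. By (P3),
$$q_x(v)\ge4b^2\kappa N\ge\frac{4\kappa}{\theta N}\|v\|^2 .$$
Hence fewer than $5\theta N$ eigenvalues lie below $4\kappa/(\theta N)$. ∎

### A.3. Proof of the lower bound

We apply section A.1 again, now with
$$\ell=(\log N)^{3/2},\qquad\eta=\ell^{-8/\delta}.$$
On $\Omega\cap\mathcal G$ we have $\|A'-A\|\le C\eta=o(1)$. Properties (P1)–(P3) survive such a perturbation with $\kappa/2$ in place of $\kappa$. By Lemma A.2, we may therefore condition on an admissible $Z'$ for which $A'$ has these properties.

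Write
$$\Psi(Y)=A'e^Y\circ A'e^Y=\Psi_0+\Psi_1(Y)+\Psi_2(Y).$$
Here $\Psi_0=\mathbb E_\nu\Psi$, the matrix $\Psi_1$ is the linear Taylor term minus its $\nu$-mean, and $\Psi_2$ is the sum of the higher terms minus its $\nu$-mean. Since $\Psi(Y)\mathbf 1=\sigma_J$ for all $Y$, both $\Psi_1$ and $\Psi_2$ annihilate $\mathbf 1$.

*Bounds on the fluctuations.* For a set $I$ of $p$ rows and a set $T$ of $q$ columns,
$$\mathbf 1_I^T\Psi(Y)\mathbf 1_T=\operatorname{tr}\bigl(\operatorname{diag}(\mathbf 1_T)\,e^{-Y}A'^T\operatorname{diag}(\mathbf 1_I)A'e^Y\bigr).$$
Differentiate the power series in a direction $\Delta$. Each resulting term is the trace of $\Delta$ against a matrix of rank at most $\min(p,q)$. On $\Omega$, the function $\mathbf 1_I^T\Psi_i\mathbf 1_T$ therefore has Lipschitz constant at most $C\eta^{i-1}\sqrt{\min(p,q)}$, for $i=1,2$.

There are at most $(2N)^{2\max(p,q)}$ pairs $(I,T)$ of these sizes. Lemma A.1(a) with $u=6\max(p,q)\log(2N)$ shows that, except with probability $CN^{-4}$,
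$$|\mathbf 1_I^T\Psi_i\mathbf 1_T|\le C\eta^i\sqrt{|I||T|\log N/N}\qquad\text{for all }I,T .$$
By sorting its entries and summing by parts, any nonnegative unit vector can be written as a combination of vectors $\mathbf 1_I/\sqrt{|I|}$ with total weight at most $C\sqrt{\log N}$ (see also [2]). Splitting general vectors into four nonnegative parts, we obtain
$$\|\Psi_1\|\le\Lambda,\qquad\|\Psi_2\|\le\eta\Lambda,\qquad\Lambda:=C\eta\ell/\sqrt N . \tag{A.5}$$

*The net.* The expression
$$\|x\|_\star=\|\Psi_0x\|+\Lambda\|x^\circ\|$$
is a norm on $\mathbb R^M$, because $\Psi_0\mathbf 1=\sigma_J\ne0$. It does not depend on $Y$. Choose an $\eta$-net of its unit sphere with at most $(3/\eta)^M$ points.

Let $x$ be a net point with $\Lambda\|x^\circ\|\ge1/4$. By Lemma A.3, the linear part of $Y\mapsto\Psi_1(Y)x$ has at least $d=\lceil r-8\theta N\rceil$ singular values above $c/(\eta\ell)$. Lemma A.1(b) gives
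$$\nu\bigl(\|(\Psi_0+\Psi_1)x\|\le3\eta\bigr)\le(C\eta\ell)^{2d}.$$
The exponent here is $2d$ because the equations are complex, while the net has exponent $M$ because $x$ is real. By (A.2), the union bound is at most
$$\bigl(C\eta^{\delta/4}\ell^{1+\delta/4}\bigr)^M\le e^{-M}.$$

At the remaining net points, (A.5) gives $\|(\Psi_0+\Psi_1)x\|\ge1/2\ge3\eta$. For every $y$, (A.5) also gives $\|(\Psi_0+\Psi_1)y\|\le\|y\|_\star$ and $\|\Psi_2y\|\le\eta\|y\|_\star$. Approximating by the net, we conclude that
$$\|\Psi(Y)x\|\ge\eta\|x\|_\star\ge\eta\Lambda\|x^\circ\|\qquad\text{for all }x\in\mathbb R^M .$$
Since $\Psi(Y)=A\circ A$, this is (A.1). ∎

## Appendix B. Proof of Proposition 3.2

We use the Hanson–Wright inequality [17]. If $\xi$ has independent standard Gaussian or random sign entries, then for any matrix $W$
$$\mathbb P\bigl(|\xi^TW\xi-\operatorname{tr}W|>t\bigr)\le4\exp\Bigl(-c\min\Bigl(\frac{t^2}{\|W\|_F^2},\frac t{\|W\|}\Bigr)\Bigr).$$

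### B.1. Iterated time reversal

Regard $\mathbb C^N$ as $\mathbb R^{2N}$ with $\langle u,v\rangle=\operatorname{Re}u^*v$. One step of time reversal is the real symmetric operator
$$\mathcal Pv=P\bar v=\sum_k\alpha_k\bigl(g_k\langle g_k,v\rangle-ig_k\langle ig_k,v\rangle\bigr). \tag{B.1}$$
It has eigenvectors $U_j$ and $iU_j$, with eigenvalues $\sigma_j$ and $-\sigma_j$. For an odd real polynomial $f$, define $\mathcal F(f)\in\mathbb R^M$ by
$$\mathcal F(f)_k=\langle g_k,f(\mathcal P)g_k\rangle=\operatorname{Re}\sum_{j=1}^nf(\sigma_j)(U_j^*g_k)^2 .$$

**Lemma B.1.** *With probability at least $1-N^{-1}$, for every odd $p\le\log N$ there is an odd polynomial $f_p$ of degree $p$, depending on $G$ and with coefficients bounded by $C^p$, such that*
$$\|\mathcal F(f_p)-(\alpha_k^p)_{k\le M}\|\le C^pN^{1/6}.$$
*Moreover, $f_1(t)=t$.*

*Proof.* When $\|\tilde G\|\le3$ we have $\|G-\tilde G\|_F\le C$. Replacing $G$ by $\tilde G$, one factor at a time, changes the vector $(\langle g_k,\mathcal P^pg_k\rangle)_k$ by at most $C^p$ in norm. So we may assume that $G=\tilde G$.

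Let $\tau_p=\operatorname{tr}\mathcal P^p/(2N)$. Then $\tau_0=1$, $|\tau_p|\le C^p$, and the odd moments vanish. Let $\mathcal P_k$ be (B.1) without its $k$th term. It is independent of $g_k$ and differs from $\mathcal P$ by an operator of rank two and bounded norm. The Hanson–Wright inequality and a union bound give
$$\langle u,\mathcal P_k^pv\rangle=\tau_p\mathbf 1_{u=v}+O(C^{p+1}N^{-1/3}),\qquad u,v\in\{g_k,ig_k\},$$
for all $k$ and all $0\le p\le\log N$. The mixed terms have mean zero because multiplication by $i$ is antisymmetric.

Expand $\mathcal P^p$ into $3^p$ products, using $\mathcal P_k$ and the two remaining terms of (B.1). Every product that involves $ig_k$ contains a mixed inner product. Therefore
$$\langle g_k,\mathcal P^pg_k\rangle=\pi_p(\alpha_k)+O(C^{p+1}N^{-1/3}),\qquad\pi_p(a)=\sum_{m=0}^pa^m\sum_{p_0+\dots+p_m=p-m}\tau_{p_0}\cdots\tau_{p_m}.$$

With $T(z)=\sum_p\tau_pz^p$, we have $\sum_p\pi_p(a)z^p=T(z)/(1-azT(z))$. On a disc of small constant radius, $|T-1|\le1/2$ and $R|zT|\le1/2$. Substitute $w=zT(z)$ in Cauchy's formula for the coefficient of $w^p$ in $(1-aw)^{-1}$. For $|a|\le R$ this gives
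$$a^p=\sum_{m\le p}b_{pm}\pi_m(a),\qquad b_{pm}=[z^{p-m}]\,\frac{(zT)'}{T^{p+2}} .$$
Cauchy's estimate gives $|b_{pm}|\le C^p$. Since $T$ is even, $b_{pm}=0$ unless $p-m$ is even. Take $f_p(t)=\sum_mb_{pm}t^m$. ∎

### B.2. Scatterers of similar strength

Let $z_k$ be the $k$th column of $Z$.

**Lemma B.2.** *(a) We have*
$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_{k\le M}\max_{j\le n}|U_j^*z_k|^2\Bigr]\le CN^{2/3}\log N .$$

*(b) In Case II, with $\bar\sigma=M^{-1}\sum_{j\in J}\sigma_j$,*
$$\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_{k\le M}\Bigl|\sum_{j\in J}(U_j^*z_k)^2-\bar\sigma\Bigr|^2\Bigr]\le C .$$

*Proof.* Fix $k$ and a set of $b$ other indices $l$ with $\bigl||\alpha_l|-|\alpha_k|\bigr|\le\omega$. Let $u=b^{-1/2}\sum_l\xi_le_l$, summed over this set, with independent random signs $\xi_l$. The real reflection
$$O=I-(e_k-u)(e_k-u)^T$$
sends $e_k$ to $u$. Replacing $Z$ by $ZO$ changes neither $P$ nor $\mathcal G$.

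The covariance $\Xi=\mathbb EZ^*Z$ has spectrum in $[1/2,2R]$, diagonal entries $|\alpha_l|$, and other entries at most $R\epsilon$ in modulus. By the formula for Gaussian relative entropy, the relative entropy of the law of $Z$ with respect to that of $ZO$ is at most
$$CN\|[\Xi,O]\|_F^2\le CN\|(\Xi-|\alpha_k|I)(e_k-u)\|^2 .$$
Its average over the signs is at most $CN(\omega^2+M\epsilon^2)\le C(1+N\omega^2)$.

We apply the entropy inequality $\mathbb E_{\lambda}\varphi\le\mathrm{KL}(\lambda\|\lambda')+\log\mathbb E_{\lambda'}e^\varphi$ [3] and average over the signs. For any function $\varphi(P,z)\ge0$,
$$\mathbb E[\mathbf 1_{\mathcal G}\varphi(P,z_k)]\le C(1+N\omega^2)+\log\mathbb E\exp\bigl(\mathbf 1_{\mathcal G}\varphi(P,Zu)\bigr). \tag{B.2}$$

For (a), order the scatterers by increasing $|\alpha_k|$. For $k\le M-b$, use the next $b$ indices and $\omega_k=|\alpha_{k+b}|-|\alpha_k|$. Take $\varphi=cb\max_j|U_j^*z|^2$. By Hoeffding's inequality, the last term of (B.2) is at most $\log(2N)$. Hence
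$$\mathbb E\bigl[\mathbf 1_{\mathcal G}\max_j|U_j^*z_k|^2\bigr]\le C\min\Bigl(1,\frac{\log N+N\omega_k^2}b\Bigr)\le C\Bigl(\frac{\log N}b+\omega_k\sqrt{\frac Nb}\Bigr).$$
We have $\sum_k\omega_k\le Rb$, and the last $b$ indices contribute at most $Cb$. The choice $b=\lceil N^{1/3}\rceil$ proves (a).

For (b), use all $M-1$ other indices, with $\omega=0$, and take
$$\varphi=cN\Bigl|\sum_{j\in J}(U_j^*z)^2-\bar\sigma\Bigr|^2 .$$
At $z=Zu$ the inner sum is $u^TA^TAu$. On $\mathcal G$ it is bounded, and its mean over the signs is $\bar\sigma+O(1/N)$. The Hanson–Wright inequality gives the tail bound $4e^{-cNt^2}$ around this mean. For a small enough constant in $\varphi$, the right side of (B.2) is thus at most $C$. Summing over $k$ proves (b). ∎

### B.3. Construction of the multiplier

We work on $\mathcal G$ and on the event of Lemma B.1. Note that $n/r\le M/r\le2$.

*Case I.* For $1\le|a|\le R$,
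$$\operatorname{sign}a=\frac aR\sum_{i\ge0}\binom{2i}i4^{-i}\Bigl(1-\frac{a^2}{R^2}\Bigr)^i .$$
Truncation at $i=m$ gives an odd polynomial of degree $2m+1$, with error at most $Ce^{-cm}$ and coefficients at most $C^m$. Replace each power $a^p$ in it by $f_p$, and call the result $f$. Take $m=\lfloor c\log N\rfloor$ with $c$ small. Lemma B.1 gives
$$\max_j|f(\sigma_j)|\le N^{1/20},\qquad\|\mathcal F(f)-s\|\le N^{1/2-c}.$$

Set $\mu_j^0=(n/r)f(\sigma_j)$ for $j\in J$, so that $\|\mu^0\|\le N^{3/5}$. The average of $\operatorname{Re}\mathcal B_S^T\mu^0$ over $J$ is $\mathcal F(f)$. The variance formula for sampling without replacement gives
$$\mathbb E_J\|\operatorname{Re}\mathcal B_S^T\mu^0-\mathcal F(f)\|^2\le2N^{1/10}\sum_{j,k}|U_j^*g_k|^4\le CN^{1/10}\sum_k\max_j|U_j^*z_k|^2 .$$
By Lemma B.2(a) and Markov's inequality, this deviation has norm at most $N^{9/20}$, except with probability $N^{-1/10}$. This proves the proposition in Case I, for small $\beta$.

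*Case II.* Lemma B.1 with $p=1$ gives
$$c\sqrt N\le\|\mathcal F(f_1)\|\le\|G^*P\overline G\|_F\le C\|P\|_F .$$
Since $J$ contains the top $r\ge n/2$ singular values,
$$\bar\sigma\ge\frac{\|P\|_F^2}{2M\|P\|}\ge c .$$
Set $\mu_j^0=1/\bar\sigma$ for all $j\in J$. Then $\|\mu^0\|\le C\sqrt N$ and
$$(\mathcal B_S^T\mu^0)_k=\frac{s_k}{\bar\sigma}\sum_{j\in J}(U_j^*z_k)^2 .$$
By Lemma B.2(b) and Markov's inequality, $\|s-\operatorname{Re}\mathcal B_S^T\mu^0\|\le N^{1/4}$, except with probability $CN^{-1/2}$. ∎

## References

[1] Bobkov S G and Ledoux M 2000 From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities *Geom. Funct. Anal.* **10** 1028–1052

[2] Bollobás B and Nikiforov V 2004 Hermitian matrices and graphs: singular values and discrepancy *Discrete Math.* **285** 17–32

[3] Boucheron S, Lugosi G and Massart P 2013 *Concentration Inequalities* Oxford University Press

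[4] Chai A, Moscoso M and Papanicolaou G 2013 Robust imaging of localized scatterers using the singular value decomposition and $\ell_1$ minimization *Inverse Problems* **29** 025016

[5] Chai A, Moscoso M and Papanicolaou G 2013 Imaging strong localized scatterers with sparsity promoting optimization arXiv:1309.7664

[6] Chai A, Moscoso M and Papanicolaou G 2015 Array imaging of localized objects in homogeneous and heterogeneous media arXiv:1512.07578

[7] Donoho D and Tanner J 2009 Counting faces of randomly projected polytopes when the projection radically lowers dimension *J. Amer. Math. Soc.* **22** 1–53

[8] Gross D 2011 Recovering low-rank matrices from few coefficients in any basis *IEEE Trans. Inform. Theory* **57** 1548–1566

[9] Haagerup U and Thorbjørnsen S 2003 Random matrices with complex Gaussian entries *Expo. Math.* **21** 293–337

[10] Hügel M, Rauhut H and Strohmer T 2014 Remote sensing via $\ell_1$ minimization *Found. Comput. Math.* **14** 115–150

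[11] Kim J, Lee O and Ye J 2012 Compressive MUSIC: revisiting the link between compressive sensing and array signal processing *IEEE Trans. Inform. Theory* **58** 278–301

[12] Lee K, Bresler Y and Junge M 2012 Subspace methods for joint sparse recovery *IEEE Trans. Inform. Theory* **58** 3613–3641

[13] Lee Y T, Shen R and Tian K 2021 Structured logconcave sampling with a restricted Gaussian oracle *Proc. 34th Conference on Learning Theory*

[14] Litvak A, Pajor A, Rudelson M and Tomczak-Jaegermann N 2005 Smallest singular value of random matrices and geometry of random polytopes *Adv. Math.* **195** 491–523

[15] Marengo E A and Gruber F K 2007 Subspace-based localization and inverse scattering of multiply scattering point targets *EURASIP J. Adv. Signal Process.* 17342

[16] Prada C and Fink M 1994 Eigenmodes of the time reversal operator: a solution to selective focusing in multiple-target media *Wave Motion* **20** 151–163

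[17] Rudelson M and Vershynin R 2013 Hanson–Wright inequality and sub-gaussian concentration *Electron. Commun. Probab.* **18** no. 82

[18] Rudelson M and Vershynin R 2014 Invertibility of random matrices: unitary and orthogonal perturbations *J. Amer. Math. Soc.* **27** 293–338

[19] Rudelson M and Vershynin R 2016 No-gaps delocalization for general random matrices *Geom. Funct. Anal.* **26** 1716–1776

[20] Schmidt R 1986 Multiple emitter location and signal parameter estimation *IEEE Trans. Antennas Propagation* **34** 276–280
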